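# RATE IMPROVING DISCRETIZATION STRATEGIES FOR SMOOTH, STRONGLY CONVEX SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polak and He showed that a semi-infinite minimax problem can be discretized adaptively without degrading the linear rate of the underlying finite minimax method. Their bound allows on the order of $\kappa$ sweeps of the grid for each halving of the error, where $\kappa$ is the condition number. We show that the hierarchy of grids can be used to improve the rate. Suppose that the functions are smooth and strongly convex in the decision variable, and uniformly Hölder of order $\tau\le2$ in an index ranging over $[0,1]^p$, with known constants. Let $N$ be the size of a grid that resolves the required accuracy. If $p\ge\tau$, a randomized multilevel algorithm, started from a coarsest-grid solution, reaches this accuracy in expectation with $\tilde O(N+\sqrt{N\kappa})$ evaluations of individual functions and gradients; arithmetic is not counted. For large $N$ and $\kappa$, and an unrestricted number of decision variables, we prove that (i) this bound is optimal up to logarithms, (ii) the best deterministic bound is of order $N\sqrt\kappa$, and (iii) no algorithm attains $\tilde O(N+\sqrt{N\kappa})$ when $p<\tau$. The upper bound extends to constrained problems, with approximate feasibility.

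## KEY WORDS

semi-infinite programming, minimax, multilevel discretization, randomized algorithms, oracle complexity.

## 1. INTRODUCTION

A discretization method for minimizing $\psi(x)=\max_{y\in Y}\phi(x,y)$ replaces $Y$ by a sequence of grids. When $\phi$ is expensive, the cost of the method is the number of *evaluations*, each of which returns $\phi(x,y)$ and $\nabla_x\phi(x,y)$ at one pair $(x,y)$. Suppose that each $\phi(\cdot,y)$ is $m$-strongly convex with an $M$-Lipschitz gradient, and let $\kappa=M/m$. Suppose also that $Y=[0,1]^p$ and that linear interpolation with mesh size $1/q$ has an error of order $K/q^\tau$. Then accuracy $\varepsilon$ calls for a grid of about $N=(K/\varepsilon)^{p/\tau}$ points. The question is how many sweeps of this grid the optimization must cost.

Polak and He [Pol.1, Theorem 2.3] gave a refinement rule under which the error has asymptotic ratio at most $1-\alpha\beta/\kappa$, where $\alpha,\beta\in(0,1)$ are step size parameters. This is the ratio that their subroutine has on a fixed grid. Each iteration sweeps the current grid, so the guarantee is of order $\kappa$ sweeps per halving of the error. The discretization error was studied further in [Sti.1], and the choice of discretization levels under a computing budget in [Roy.1, Wei.1].

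Better dependence on $\kappa$ has since come from better finite minimax methods. Nesterov's method [Nes.1, Section 2.3], applied on successive grids, needs $O(N\sqrt\kappa)$ evaluations. The best randomized bounds that we know are those of Carmon, Jambulapati, Jin and Sidford [Car.1, Car.2]. For $G$-Lipschitz functions and an initial distance $r$, [Car.2] uses $\tilde O(N(Mr^2/\varepsilon)^{1/3}+(Gr/\varepsilon)^2)$ evaluations. When $r^2$ is of order $\varepsilon/m$, as in the last stage of a restarted method, this is $\tilde O(N\kappa^{1/3}+G^2/(m\varepsilon))$. For $N$ unrelated convex functions the first term cannot be improved [Car.1], so further progress must use the relation between the grids. The sampling method of [Gla.1] uses continuity in $y$, but its bound is the product of a grid size and a subgradient iteration count. The methods of [Yao.1, Fom.1] avoid grids by assuming concavity in $y$, which we do not assume.

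We present an algorithm which, for $p\ge\tau$ and an initial error of order $K$, uses
$$\tilde O\big(N+\sqrt{N\kappa}\big)\tag{1.1}$$
evaluations. Thus, when $\kappa\le N$, the entire optimization costs a polylogarithmic number of sweeps. The bound involves neither the dimension of $x$ nor $G$. Up to logarithms, it is the cost of minimizing the *average* of $N$ such functions [Woo.1]. The condition $p\ge\tau$ covers Lipschitz dependence on $y$ for every $p$, and Lipschitz continuous $\nabla_y\phi$ for $p\ge2$.

The algorithm keeps all the coarse grids in use, in two ways. First, each grid point carries a logarithmic penalty weighted by the interpolation error of its grid. This turns any violation found in a cutting plane model into a proportional increase of a lower bound. Second, violations are found by sampling from exponential weights. These weights can be kept accurate by evaluating short averages of iterates on coarse grids and only long averages on fine grids.

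Several ingredients are borrowed. Raising a lower model one function at a time comes from [Sha.1, Def.1, Mai.1], and logarithmic penalties on cuts from analytic center methods [Gof.1]. Exponential weights are used for feasibility and minimax problems in [Plo.1, Sha.2]. The binary bookkeeping is that of [Ben.1], and [Car.2] maintains sampling weights on several scales by a different device. The outer loop is an accelerated proximal point method [Gul.1, Fro.1, Lin.1].

We ask for more than [Pol.1] does. The constants $m,M,K$ must be known. The interpolation error must be bounded for every $y$, whereas [Pol.1] bounds it only for the maximum, and the oscillation of $\phi(x,\cdot)$ must be bounded. Also, the algorithm solves a convex subproblem, built from stored data, after every few evaluations, and we make no claim about this arithmetic.

Section 2 treats minimax problems and Section 3 constrained problems. In Section 4 we show that, when the dimension of $x$ is unrestricted, (1.1) is optimal up to logarithms and that neither randomization nor the condition $p\ge\tau$ can be dispensed with.

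We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for a vector of ones, and $u_+$ for the componentwise positive part of $u$. Inequalities between vectors are componentwise. The symbol $\tilde O$ omits logarithmic factors.

## 2. MINIMAX PROBLEMS

Let $X\subset\mathbb R^n$ be nonempty, closed and convex, and consider
$$\mathbf{MMP}:\quad \psi^*\triangleq\min_{x\in X}\psi(x),\qquad \psi(x)\triangleq\sup_{y\in Y}\phi(x,y).\tag{2.1}$$

**Assumption 2.1:** For every $y\in Y$, the function $\phi(\cdot,y)$ is $m$-strongly convex on $\mathbb R^n$ and has an $M$-Lipschitz gradient, where $0<m\le M$ are known. ■

**Assumption 2.2:** There are known constants $K,d>0$ and $c_0,\nu\ge1$ with the following property. Let $\delta_\ell\triangleq K2^{-\ell}$. For $\ell=0,1,\dots$ we are given a finite set $Y_\ell\subset Y$, with $|Y_0|=1$ and $|Y_\ell|\le c_02^{d\ell}$. For each $y\in Y$ we are given weights $w_\ell(y,y')\ge0$, $y'\in Y_\ell$, which sum to one and of which at most $\nu$ are nonzero. The interpolant $\phi_\ell(x,y)\triangleq\sum_{y'}w_\ell(y,y')\phi(x,y')$ satisfies
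$$|\phi(x,y)-\phi_\ell(x,y)|\le\delta_\ell,\qquad x\in X,\ y\in Y.\tag{2.2}$$
■

**Remark 2.1:** Let $Y=[0,1]^p$. For $\tau\in(0,1]$, let $\|u\|_\tau$ be $\sup|u|$ plus the $\tau$-Hölder constant of $u$. For $\tau\in(1,2]$, let it be $\sup|u|$ plus the $(\tau-1)$-Hölder constant of $\nabla u$. Suppose that
$$\|\phi(x,\cdot)-\phi(x,0)\|_\tau\le K',\qquad x\in X.\tag{2.3}$$
Take $Y_0=\{0\}$ and, for $\ell\ge1$, interpolate linearly on a triangulated grid with $q=\lceil2^{\ell/\tau}\rceil$ subintervals per side. The error is at most $K'(\sqrt p/q)^\tau$. Hence Assumption 2.2 holds with $d=p/\tau$, $K=pK'$, $c_0=3^p$ and $\nu=p+1$. A maximum of several such families, as in [Pol.1], is covered by a disjoint union of index sets, provided that their differences are bounded on $X$. This is automatic when $X$ is compact. ■

The algorithm proceeds in stages $L=1,2,\dots$. We fix $L$ for now, and put
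$$\delta\triangleq\delta_L,\qquad J\triangleq\{(\ell,y)\mid 0\le\ell\le L,\ y\in Y_\ell\}.\tag{2.4a}$$
For $j=(\ell,y)\in J$, let $f_j\triangleq\phi(\cdot,y)$ and $a_j\triangleq\delta_\ell$, and write $f=(f_j)_{j\in J}$. Let
$$W=W_L\triangleq\sum_{j\in J}\frac{a_j}{\delta}=\sum_{\ell=0}^L2^{L-\ell}|Y_\ell|,\qquad \Lambda=\Lambda_L\triangleq2\log_2W,\qquad \lambda\triangleq\max\{m,M/W\}.\tag{2.4b}$$
Note that $W\ge|J|$, $W\ge K/\delta=2^L$ and $\Lambda\ge2L\ge L+1$. By (2.2) with $\ell=0$, any two components of $f(x)$ differ by at most $2K$ when $x\in X$.

Define $\beta_j:\mathbb R\to\mathbb R$ by
$$\beta_j(0)=0,\qquad \beta_j'(s)=\frac{a_j}{\min\{K,\max\{a_j,-s\}\}}.\tag{2.5a}$$
This function is convex, increasing and continuously differentiable. It equals $s$ for $s\ge-a_j$, equals $-a_j(1+\ln(-s/a_j))$ on $[-K,-a_j]$, and equals $a_js/K-a_j\ln(K/a_j)$ for $s\le-K$. For the index of level $0$, $\beta_j(s)=s$ everywhere. For $u\in\mathbb R^J$, let
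$$H(u)\triangleq\delta\ln\sum_j\exp(u_j/\delta),\qquad B(u)\triangleq\frac1W\sum_j\beta_j(u_j),\tag{2.5b}$$
$$\Theta(u)\triangleq\min_{t\in\mathbb R}\big\{t+H((u-t\mathbf 1)_+)+B(u-t\mathbf 1)\big\}.\tag{2.5c}$$
Stage $L$ works with the function $\Psi\triangleq\Theta\circ f$. Let $\Psi^*$ be its minimum on $X$.

**Lemma 2.1:** (i) $\Theta$ is convex and nondecreasing, and $\Theta(u+s\mathbf 1)=\Theta(u)+s$. The function $\Psi$ is $m$-strongly convex.

(ii) For all $x\in X$, $\ |(\Psi(x)-\Psi^*)-(\psi(x)-\psi^*)|\le3\Lambda\delta$.

**Proof:** (i) The expression in (2.5c) is jointly convex in $(u,t)$ and nondecreasing in $u$. Its slope in $t$ is $-|J|/W<0$ near $-\infty$ and $1-\delta/K>0$ near $+\infty$, so the minimum is attained. The properties of $\Theta$ follow. Consequently $\Psi(x)-\frac m2\|x\|^2=\Theta(f(x)-\frac m2\|x\|^2\mathbf 1)$ is convex.

(ii) Let $u=f(x)$ and $\bar u=\max_ju_j\in[\psi(x)-\delta,\psi(x)]$. The choice $t=\bar u$ gives $\Theta(u)\le\bar u+\delta\ln W$. For any $t$, we have $t+H((u-t\mathbf 1)_+)\ge\bar u+(t-\bar u)_+$. Since $\beta_j$ lies above its left linear branch,
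$$B(u-t\mathbf 1)\ge(\delta/K)(\bar u-2K-t)-L\delta.$$
Adding the last two bounds gives $\Theta(u)\ge\bar u-(L+2)\delta$. Thus the values of $\Psi-\psi$ on $X$, and with them $\Psi^*-\psi^*$, lie in an interval of length $(L+3+\ln W)\delta\le3\Lambda\delta$. ■

Our main task is to minimize $\Pi(x)\triangleq\Psi(x)+\frac\lambda2\|x-c\|^2$ over $X$, for a given $c\in\mathbb R^n$. For $z=(x,t)$, let $g(z)\triangleq f(x)-t\mathbf 1$ and
$$P(z)\triangleq t+\tfrac\lambda2\|x-c\|^2+H(g(z)_+)+B(g(z)),\tag{2.6}$$
so that $\Pi(x)=\min_tP(x,t)$. Let $\Pi^*$ be the minimum of $\Pi$ on $X$.

A *model* is a vector $\tilde f$ in which each $\tilde f_j$ is the maximum of a nonempty finite set of linearizations of $f_j$. Replacing $f$ by $\tilde f$ defines $\tilde g$, $\tilde P$ and $\tilde\Pi$. The number $D\triangleq\min_{X\times\mathbb R}\tilde P$ is a lower bound on $\Pi^*$, and it does not decrease when linearizations are added. This minimum is attained because $\tilde\Pi$ is strongly convex. Ties between minimizers are broken by a fixed rule.

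**Lemma 2.2:** Let $z=(x,t)$ minimize $\tilde P$ on $X\times\mathbb R$, and let $j\in J$. Then

(i) $\tilde g_j(z)\le\Lambda\delta$.

(ii) Adding the linearization of $f_j$ at $x$ increases $D$ by at least $\Gamma_j/(4W)$, where
$$\Gamma_j\triangleq\beta_j'(\tilde g_j(z))\,\big(g_j(z)-\tilde g_j(z)\big).\tag{2.7}$$

**Proof:** (i) Suppose that $G\triangleq\max_i\tilde g_i(z)>0$, and let $\pi$ be the probability vector $\nabla H(\tilde g(z)_+)$. The right derivative of $\tilde P$ with respect to $t$ at $z$ is
$$\sum_{i:\,\tilde g_i(z)\le0}\pi_i-\frac1W\sum_i\beta_i'(\tilde g_i(z))\le|J|\exp(-G/\delta)-\frac1W .$$
It must be nonnegative, so $G\le\delta\ln(|J|W)\le\Lambda\delta$.

(ii) Write $\tilde P=Q+\beta_j(\tilde g_j)/W$, and let $\mu=\beta_j'(\tilde g_j(z))/W$. Then $\mu\le1/W\le\lambda/M$. By the sum and chain rules for subgradients, there is an $h\in\partial\tilde f_j(x)$ such that $z$ minimizes $Q(z')+\mu(\langle h,x'\rangle-t')$ over $z'=(x',t')\in X\times\mathbb R$. Since $Q(z')-\frac\lambda2\|x'\|^2$ is convex,
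$$Q(z')+\mu\big(\langle h,x'-x\rangle-(t'-t)\big)\ge Q(z)+\tfrac\lambda2\|x'-x\|^2.\tag{2.8}$$
Let $r=f_j(x)-\tilde f_j(x)$ and $h'=\nabla f_j(x)-h$. The function $x'\mapsto f_j(x')-\tilde f_j(x)-\langle h,x'-x\rangle$ is nonnegative on $\mathbb R^n$ and has an $M$-Lipschitz gradient. Evaluating it at $x-h'/M$ gives $\|h'\|^2\le2Mr$.

The new $\tilde f_j$ dominates the mean of the old one and the added linearization. Hence its value at $x'$ is at least
$$\tilde f_j(x)+\langle h,x'-x\rangle+\tfrac12\big(r+\langle h',x'-x\rangle\big).$$
The update does not decrease $Q$. By (2.8) and the tangent inequality for $\beta_j$ at $\tilde g_j(z)$, the new value of $\tilde P(z')$ is therefore at least
$$D+\frac\lambda2\|x'-x\|^2+\frac\mu2\big(r+\langle h',x'-x\rangle\big)\ge D+\frac{\mu r}2-\frac{\mu^2\|h'\|^2}{8\lambda}\ge D+\frac{\mu r}4 .$$
Finally, $\mu r=\Gamma_j/W$. ■

At a minimizer $z=(x,t)$ of $\tilde P$, define the vector of *violations* $e\triangleq g(z)_+-\tilde g(z)_+\ge0$. The gain in Lemma 2.2 can be small compared with a large violation. In that case we also consult a coarser grid.

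To *probe* an index $i=(k,y)$ at $z$ means the following. Evaluate $f_i$ at $x$. If $e_i>4\Lambda\delta$, let $\ell\le L$ be the least level with $\delta_\ell\le e_i/4$, and also evaluate at $x$ every $f_{(\ell,y')}$ with $w_\ell(y,y')>0$. A probe costs at most $1+\nu$ evaluations. Let $\Delta_i$ be the increase in $D$ that results from adding its linearizations to the model.

**Lemma 2.3:** For every $i\in J$,
$$e_i\le16\Lambda W\Delta_i,\tag{2.9a}$$
$$\beta_i(g_i(z))-\beta_i(\tilde g_i(z))\le20\Lambda W\Delta_i.\tag{2.9b}$$

**Proof:** We omit the argument $z$. First, $\Gamma_j\ge\min\{e_j,a_j\}$ for every $j$. Indeed, if $\tilde g_j\ge-a_j$, then $\Gamma_j=g_j-\tilde g_j\ge e_j$. If $\tilde g_j<-a_j$ and $e_j>0$, then $g_j>0$, and $\Gamma_j\ge\beta_j'(\tilde g_j)|\tilde g_j|\ge a_j$. For the index of level $0$ we always have $\Gamma_j\ge e_j$.

By Lemma 2.2(ii), (2.9a) holds if the probe evaluates some $f_j$ with $\Gamma_j\ge e_i/(4\Lambda)$. When $e_i\le4\Lambda\delta$, we can take $j=i$. Otherwise $g_i\ge e_i$, and by (2.2) one of the evaluated indices $j$ of level $\ell$ satisfies $g_j\ge g_i-\delta_\ell\ge3e_i/4$. Lemma 2.2(i) gives $(\tilde g_j)_+\le e_i/4$, so $e_j\ge e_i/2$. If $\ell=0$, then $\Gamma_j\ge e_i/2$. If $\ell\ge1$, minimality gives $a_j>e_i/8$, so $\Gamma_j\ge e_i/8$. Since $\Lambda\ge2$, this proves (2.9a).

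If $\tilde g_i\ge0$, the left side of (2.9b) equals $e_i$. Suppose that $\tilde g_i<0$. The formulas following (2.5a) show that, for $s<0$,
$$\beta_i(s)/s\le(1+\ln(K/a_i))\,\beta_i'(s)\le\Lambda\beta_i'(s).$$
By convexity, the mean slope of $\beta_i$ on $[\tilde g_i,\min\{g_i,0\}]$ does not exceed its mean slope on $[\tilde g_i,0]$, which is $\beta_i(\tilde g_i)/\tilde g_i$. Hence the left side of (2.9b) is at most $\Lambda\Gamma_i+e_i$. Now use $\Gamma_i\le4W\Delta_i$ and (2.9a). ■

Next we describe how the indices to be probed are chosen. Let $S=2^R$ be the least power of two with $S\ge276\Lambda W$. A *block* is a subset of $\{1,\dots,S\}$ of the form $\{k2^r+1,\dots,(k+1)2^r\}$. Let $\mathcal I(s)$ be the partition of $\{1,\dots,s\}$ into maximal blocks. It has at most $R$ members. Given points $z_s\in X\times\mathbb R$, let $z_I=(x_I,t_I)$ be their mean over the block $I$.

We estimate $g(z_I)$ by a vector $\hat g_I$, as follows. If some $\ell\le L$ satisfies
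$$|I|\,\delta_\ell\le S\delta/R,\tag{2.10}$$
take the least such $\ell$ and let the component of $\hat g_I$ with index $(k,y)$ be $\phi_\ell(x_I,y)-t_I$. This costs $|Y_\ell|$ evaluations. Otherwise let $\hat g_I=g(z_I)$, which costs $|J|$ evaluations. Given also vectors $u_1,\dots,u_s\in\mathbb R^J$, put
$$\hat U_s\triangleq g(z_0)_++\frac1S\Big(\sum_{I\in\mathcal I(s)}|I|\,(\hat g_I)_+-\sum_{r=1}^su_r\Big).\tag{2.11}$$

**Procedure 2.1 (one cycle):**

*Data:* A point $z_0\in X\times\mathbb R$ and a model.

*Step 0:* Compute $\hat U_0=g(z_0)_+$ and set $s=1$.

*Step 1:* Compute a minimizer $z_s$ of $\tilde P$ on $X\times\mathbb R$, and set $u_s=\tilde g(z_s)_+$.

*Step 2:* Draw one index from the distribution $\nabla H(\hat U_{s-1})$ and one uniformly from $J$. Probe both at $z_s$, and then add all the resulting linearizations to the model.

*Step 3:* If $s<S$, compute $\hat g_I$ for the last block $I$ of $\mathcal I(s)$, form $\hat U_s$, increase $s$ by one, and go to Step 1.

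*Step 4:* Return the model and the point $z^+=\frac12z_0+\frac1{2S}\sum_{s=1}^Sz_s$. ■

**Lemma 2.4:** A cycle uses $O(\nu W\log W)$ evaluations. If $D$ and $D^+$ are the lower bounds before and after the cycle, then
$$\mathbb E\,[P(z^+)-D^+]\le\tfrac12\,[P(z_0)-D].\tag{2.12}$$

**Proof:** Steps 0 and 2 cost at most $|J|+2(1+\nu)S$ evaluations. There are fewer than $2S$ blocks, and those estimated at level $0$ cost one evaluation each. For any $A>0$, fewer than $2S/A$ blocks have more than $A$ elements. A block estimated at a level $\ell\ge1$ violates (2.10) for $\ell-1$, so there are at most $4R\delta_\ell/\delta$ such blocks. Similarly, at most $2R$ blocks are evaluated exactly. Step 3 therefore costs at most $2S+6RW$ evaluations in all. This proves the first claim.

Let $D_s$ and $e^s$ be the lower bound and the vector of violations in the $s$-th execution of Step 1. Let $b_s=B(g(z_s))-B(\tilde g(z_s))$, computed with the same model. Thus $D_1=D$, and we put $D_{S+1}=D^+$. Define $U_s$ by (2.11) with $g(z_I)$ in place of $\hat g_I$. By (2.2) and (2.10), $\|U_s-\hat U_s\|_\infty\le\delta$ for $s<S$. Hence
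$$\nabla H(U_s)\le\exp(2)\,\nabla H(\hat U_s)\le8\,\nabla H(\hat U_s).\tag{2.13}$$

The partition $\mathcal I(s)$ is obtained from $\mathcal I(s-1)$ by appending $\{s\}$ and merging some final blocks. Since the components of $g(\cdot)_+$ are convex, merging does not increase $\sum_I|I|\,g(z_I)_+$. Therefore
$$U_s\le U_{s-1}+e^s/S.$$
By Lemma 2.2(i), any two components of $e^s$ differ by at most $2K+\Lambda\delta\le S\delta$. Let $\underline e\ge0$ be the least component, and let $\pi=\nabla H(U_{s-1})$. Using $\exp(v)\le1+2v$ on $[0,1]$, we obtain
$$H(U_s)-H(U_{s-1})\le\frac{\underline e}S+\delta\ln\sum_i\pi_i\exp\Big(\frac{e^s_i-\underline e}{S\delta}\Big)\le\frac2S\langle\pi,e^s\rangle.\tag{2.14}$$

Let $\mathbb E_s$ denote expectation conditional on the past just before the $s$-th execution of Step 2. At that time $\pi$, $e^s$, $b_s$ and all the $\Delta_i$ are determined. Moreover, $D_{s+1}-D_s\ge\Delta_i$ for each of the two indices drawn. We apply (2.9a) and (2.13) to the first index, and (2.9b) and $|J|\le W$ to the second. This gives
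$$\langle\pi,e^s\rangle\le128\Lambda W\,\mathbb E_s[D_{s+1}-D_s],\qquad b_s\le20\Lambda W\,\mathbb E_s[D_{s+1}-D_s].$$
Summing over $s$, and using (2.14) and $S\ge276\Lambda W$, we find that
$$\mathbb E\Big[H(U_S)-H(U_0)+\frac1S\sum_sb_s\Big]\le\mathbb E\,[D^+-D].\tag{2.15}$$

Since $\mathcal I(S)$ consists of one block, convexity gives $g(z^+)_+\le\frac12U_S+\frac1{2S}\sum_su_s$. The function $H$ is convex and nondecreasing. The function $C(z)\triangleq P(z)-H(g(z)_+)$ is convex, and $C(z_s)+H(u_s)=D_s+b_s$. Consequently
$$\begin{aligned}2P(z^+)&\le C(z_0)+H(U_S)+\frac1S\sum_s\big(C(z_s)+H(u_s)\big)\\&\le P(z_0)+H(U_S)-H(U_0)+D^++\frac1S\sum_sb_s .\end{aligned}$$
Taking expectations and using (2.15) yields (2.12). ■

For $x\in X$ and $\theta\in(0,1)$, define the random point $\mathrm{Prox}(x,c,\theta)\in X$ as follows. Start from the model formed by the linearizations of all the $f_j$ at $x$, and from a point $(x,t)$ with $P(x,t)=\Pi(x)$. Run $\lceil\log_2((1+W)/\theta)\rceil$ consecutive cycles, and return the $x$-component of the last point.

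**Lemma 2.5:** $\ \mathbb E\,[\Pi(\mathrm{Prox}(x,c,\theta))-\Pi^*]\le\theta\,[\Pi(x)-\Pi^*]$.

**Proof:** For the initial model, $\tilde\Pi(x)=\Pi(x)$, and Lemma 2.1(i) gives $\Pi\le\tilde\Pi+\frac M2\|\cdot-x\|^2$. Let $\tilde x$ minimize the $\lambda$-strongly convex function $\tilde\Pi$ on $X$, and let $s=\lambda/(\lambda+M)$. Then
$$\Pi^*\le\Pi(x+s(\tilde x-x))\le(1-s)\Pi(x)+sD+\tfrac s2\big(Ms-\lambda(1-s)\big)\|\tilde x-x\|^2 .$$
The last term vanishes, and $1/s\le1+W$. Thus the initial gap satisfies $\Pi(x)-D\le(1+W)[\Pi(x)-\Pi^*]$. Each cycle halves the expected gap $P-D$, and this gap always bounds $\Pi-\Pi^*$ from above. ■

**Multilevel Discretization Algorithm 2.1 (for MMP):**

*Data:* $x_0\in X$, and the constants and grids of Assumptions 2.1 and 2.2.

*Step 0:* Set $L=1$.

*Step 1:* Form the quantities (2.4) and (2.5) for stage $L$. Set $\alpha=\sqrt{m/\lambda}$, $T=\lceil16/\alpha\rceil$, $\theta=\alpha^2/(12T)$ and $\xi_0=v_0=x_{L-1}$.

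*Step 2:* For $k=0,\dots,T-1$, compute
$$c_k=(1-\alpha)\xi_k+\alpha v_k,\qquad \xi_{k+1}=\mathrm{Prox}(\xi_k,c_k,\theta),\qquad v_{k+1}=\frac{\xi_{k+1}-(1-\alpha)\xi_k}{\alpha}.$$

*Step 3:* Set $x_L=\frac1T\sum_{k=0}^{T-1}\xi_k$, increase $L$ by one, and go to Step 1. ■

**Remark 2.2:** We will require that $\psi(x_0)-\psi^*\le2K$. Let $Y_0=\{y_0\}$. By (2.2), it suffices that $x_0$ minimize the single function $\phi(\cdot,y_0)$ on $X$ to within $K$. If the initial error for that function is at most $\Delta$, the accelerated gradient method [Nes.1] finds such a point with $O(\sqrt\kappa\log(2+\Delta/K))$ evaluations. ■

**Lemma 2.6:** In stage $L$, conditionally on $x_{L-1}$,
$$\mathbb E\,[\Psi(x_L)-\Psi^*]\le\tfrac14\,[\Psi(x_{L-1})-\Psi^*].$$

**Proof:** Let $x^*$ minimize $\Psi$ on $X$. Put $E_k=\Psi(\xi_k)-\Psi^*$ and $V_k=E_k+\frac m2\|v_k-x^*\|^2$. Strong convexity gives $\frac m2\|\xi_k-x^*\|^2\le E_k$, and in particular $V_0\le2E_0$.

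Fix $k$. Let $\Pi$ have center $c_k$ and minimizer $x^\dagger$, and let $\zeta=\Pi(\xi_{k+1})-\Pi^*$. Since $\lambda\alpha^2=m$,
$$\Pi(\xi_k)-\Pi^*\le E_k+\tfrac m2\|\xi_k-v_k\|^2\le3V_k .$$
Hence $\mathbb E\zeta\le3\theta\,\mathbb EV_k$, by Lemma 2.5.

Let $x'=(1-\alpha)\xi_k+\alpha x^*\in X$. By Young's inequality and the $(\lambda+m)$-strong convexity of $\Pi$,
$$\frac\lambda2\|x'-\xi_{k+1}\|^2\le\frac{\lambda+m}2\Big(\|x'-x^\dagger\|^2+\frac\lambda m\|\xi_{k+1}-x^\dagger\|^2\Big)\le\Pi(x')-\Pi^*+\frac{\zeta}{\alpha^2}.$$
Add the inequality $\Psi(\xi_{k+1})\le\Pi^*+\zeta$. Since $x'-\xi_{k+1}=\alpha(x^*-v_{k+1})$ and $x'-c_k=\alpha(x^*-v_k)$, the convexity of $\Psi$ gives $V_{k+1}\le V_k-\alpha E_k+2\zeta/\alpha^2$. Therefore
$$\mathbb EV_{k+1}\le\big(1+\tfrac1{2T}\big)\mathbb EV_k-\alpha\,\mathbb EE_k .$$
Because $V_T\ge0$, it follows that $\alpha\sum_{k<T}\mathbb EE_k\le2V_0\le4E_0$. The lemma now follows from convexity and $\alpha T\ge16$. ■

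**Theorem 2.1:** Suppose that Assumptions 2.1 and 2.2 hold and that $\psi(x_0)-\psi^*\le2K$. Let $\{x_L\}$ be constructed by Algorithm 2.1. Then

(i) $\mathbb E\,[\psi(x_L)-\psi^*]\le16K2^{-L}\log_2W_L$ for all $L\ge1$. With probability one,
$$\limsup_{L\to\infty}\,[\psi(x_L)-\psi^*]^{1/L}\le\tfrac12 .\tag{2.16a}$$

(ii) Stage $L$ uses $O\big((W_L+\sqrt{W_L\kappa})\log W_L\,\log(\kappa W_L)\big)$ evaluations.

(iii) Let $0<\varepsilon\le K/2$, $\bar d=\max\{d,1\}$ and $\bar N=(K/\varepsilon)^{\bar d}$. A point with expected error at most $\varepsilon$ is obtained after
$$O\Big(\big(\bar N+\sqrt{\bar N\kappa}\big)\,\log^{\bar d+2}(K/\varepsilon)\,\log(\kappa K/\varepsilon)\Big)\tag{2.16b}$$
evaluations.

The implied constants depend only on $c_0$, $d$ and $\nu$.

**Proof:** (i) Let $\mathcal E_L=\mathbb E[\psi(x_L)-\psi^*]$. By Lemmas 2.1(ii) and 2.6,
$$\mathcal E_L\le\tfrac14(\mathcal E_{L-1}+3\Lambda_L\delta_L)+3\Lambda_L\delta_L\le\tfrac14\mathcal E_{L-1}+4\Lambda_L\delta_L .$$
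Since $\mathcal E_0\le4\delta_1$ and $\Lambda_L$ increases with $L$, induction gives $\mathcal E_L\le8\Lambda_L\delta_L$. This is the first claim. Next,
$$W_L\le c_0(L+1)2^{\bar dL},\tag{2.17}$$
so $\Lambda_L=O(L)$. The series $\sum_L2^LL^{-3}[\psi(x_L)-\psi^*]$ thus has finite expectation. It is therefore finite almost surely, which implies (2.16a).

(ii) The stage makes $T$ calls to Prox, each consisting of $O(\log(\kappa W))$ cycles. Since $1/\alpha=\max\{1,\sqrt{\kappa/W}\}$, we have $TW\le17(W+\sqrt{W\kappa})$. Now apply Lemma 2.4.

(iii) Let $L$ be the first stage with $8\Lambda_L\delta_L\le\varepsilon$. Then $2^L=O((K/\varepsilon)\log(K/\varepsilon))$, and (2.17) gives $W_L=O(\bar N\log^{\bar d+1}(K/\varepsilon))$. Since $W_{\ell+1}\ge2W_\ell$, the sum of the bounds in (ii) is at most a constant times the last one. ■

In the setting of Remark 2.1 with $p\ge\tau$, (2.16b) is the bound (1.1). As a benchmark, we record what is obtained by using Nesterov's method as the subroutine on each grid. This result is routine.

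**Proposition 2.1:** Under the hypotheses of Theorem 2.1, a deterministic algorithm attains any accuracy $\varepsilon\le K$ with $O((K/\varepsilon)^d\sqrt\kappa)$ evaluations.

**Proof:** For a finite maximum of functions satisfying Assumption 2.1, $k$ iterations of the method in [Nes.1, Section 2.3] multiply the error on $X$ by at most $2(1-\kappa^{-1/2})^k$. Each iteration evaluates every function once. Run $\lceil3\sqrt\kappa\rceil$ iterations on each of $Y_1,Y_2,\dots$ in turn. The errors for MMP satisfy $\mathcal E_\ell\le\frac14(\mathcal E_{\ell-1}+\delta_\ell)+\delta_\ell$, so $\mathcal E_\ell\le3\delta_\ell$. The costs are bounded by a geometric series. ■

Thus a halving of the error bound costs on the order of $\kappa$ sweeps in [Pol.1] and $\sqrt\kappa$ sweeps in Proposition 2.1. On the grids of Remark 2.1, with $p\ge\tau$, a stage of Algorithm 2.1 costs $O(\log^3|Y_L|)$ sweeps as soon as $|Y_L|\ge\kappa$, however large $\kappa$ may be.

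## 3. CONSTRAINED SEMI-INFINITE OPTIMIZATION PROBLEMS

Next, consider
$$\mathbf{CSP}:\quad v^*\triangleq\min\{\psi^0(x)\mid\psi^1(x)\le0,\ x\in X\},\qquad\psi^i(x)\triangleq\sup_{y\in Y^i}\phi^i(x,y).\tag{3.1}$$
Several constraints can be combined into $\psi^1$. For $r\in\mathbb R$, minimizing $F_r\triangleq\max\{\psi^0-r,\psi^1\}$ is a problem of the form MMP, indexed by the disjoint union of $Y^0$ and $Y^1$. We use the standard bisection on $r$.

**Assumption 3.1:** CSP is feasible, and $v^*$ lies in a known interval $[r_-,r_+]$ of length at most $K$. For all $r$ in this interval, the problem of minimizing $F_r$ satisfies Assumptions 2.1 and 2.2 with the same constants and grids. A point $x_0\in X$ is known such that $F_r(x_0)-\min_XF_r\le2K$ for all these $r$. ■

The point of Remark 2.2 serves for every $r$, because $r$ changes the function of level $0$ by at most an additive constant.

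**Algorithm 3.1 (for CSP):**

*Data:* $\varepsilon\in(0,K/2]$, $\eta\in(0,1)$, and $k=1+\lceil\log_2(2K/\varepsilon)\rceil$.

*Step 0:* Set $a=r_-$ and $b=r=r_+$.

*Step 1:* Make $\lceil\log_2(k/\eta)\rceil$ independent runs of Algorithm 2.1 on $F_r$, each to expected error $\varepsilon/8$. At each output, compute the maximum over the first grid with $\delta_\ell\le\varepsilon/4$.

*Step 2:* If one of these maxima is at most $\varepsilon/4$, store the corresponding point and set $b=r$. Otherwise set $a=r$.

*Step 3:* If Step 1 has been executed $k$ times, return the last point stored, or $x_0$ if there is none. Otherwise set $r=(a+b)/2$ and go to Step 1. ■

**Theorem 3.1:** Suppose that Assumption 3.1 holds. With probability at least $1-\eta$, Algorithm 3.1 returns a point $x\in X$ with $\psi^0(x)\le v^*+\varepsilon$ and $\psi^1(x)\le\varepsilon$. The number of evaluations is at most $O(k\log(k/\eta))$ times the bound (2.16b).

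**Proof:** A point stored for the value $r$ satisfies $F_r(x)\le\varepsilon/2$. If $r\ge v^*$, then $\min_XF_r\le0$. By Markov's inequality, each run then passes the test in Step 2 with probability at least $1/2$. Hence, with probability at least $1-\eta$, a point is stored for every tested $r\ge v^*$, including $r_+$. On this event $a\le v^*$ throughout. At termination $b-a\le\varepsilon/2$ and $F_b(x)\le\varepsilon/2$, which gives both inequalities. The count follows from Theorem 2.1(iii). ■

The rate in [Pol.1, Theorem 3.2] depends on the multiplier of the cost function, and it assumes a strictly feasible point. Theorem 3.1 involves neither. On the other hand, it guarantees feasibility only to within $\varepsilon$.

## 4. LOWER BOUNDS

Fix $p\ge1$ and $\tau\in(0,2]$, and put $d=p/\tau$ and $N=(K/\varepsilon)^d$. Let $\mathcal F$ be the class of problems MMP, with $n$ arbitrary, $X=\mathbb R^n$ and $Y=[0,1]^p$, that satisfy Assumption 2.1, satisfy (2.3) with $K'=K$, and have $\psi(0)-\psi^*\le K$.

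Let $\mathrm{Det}(\varepsilon)$ be the least number of evaluations within which a deterministic algorithm can solve every problem in $\mathcal F$ to accuracy $\varepsilon$. Define $\mathrm{Ran}(\varepsilon)$ in the same way for randomized algorithms that succeed with probability at least $1/2$ on each problem. No restriction is placed on the query points or on the computation between evaluations.

Lower bounds for unrelated functions do not apply directly, since (2.3) forces the functions at neighboring grid points to be uniformly close. We therefore construct hard families with bounded differences. As in [Guz.1], we smooth them by infimal convolution. For a convex $F:\mathbb R^n\to\mathbb R$ and $\rho>0$, let
$$\mathcal MF(x)\triangleq\min_u\Big\{F(u)+\frac1{2\rho}\|u-x\|^2\Big\}.\tag{4.1}$$
The minimizer $u$ is the *proximal point* of $F$ at $x$. We use the following standard facts. The function $\mathcal MF$ is convex, is at most $F$, and has the $(1/\rho)$-Lipschitz gradient $(x-u)/\rho$. The operator $\mathcal M$ is monotone and commutes with the addition of constants. If $F$ is $G$-Lipschitz, then $\|u-x\|\le\rho G$ and $\mathcal MF\ge F-\rho G^2/2$.

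We also use a *locality property*. Suppose that $F'\le F$ are convex and that they agree at the proximal point of $F'$ at $x$. That point is then also the proximal point of $F$ at $x$. Hence $\mathcal MF'$ and $\mathcal MF$ have the same value and gradient at $x$.

Given convex functions $F_0,\dots,F_k$ with $0\le F_i-F_0\le2$, and given $\rho,\mu>0$, put
$$f_i\triangleq\mathcal MF_i+\tfrac\mu2\|\cdot\|^2,\qquad \bar f\triangleq\max_{1\le i\le k}f_i.\tag{4.2}$$
The function $F_0$ will be known to the algorithm. A *query* $(x,i)$ returns $f_i(x)$ and $\nabla f_i(x)$.

**Lemma 4.1:** There is a constant $C_1=C_1(p,\tau)\ge2$ with the following property. Suppose that $1+1/(\rho\mu)\le\kappa$, that $\bar f(0)-\min\bar f\le2$, and that, for some $\eta>0$,
$$k=k(\eta)\triangleq\big\lfloor(K\eta/(C_1\varepsilon))^{1/\tau}\big\rfloor^p\ge1.\tag{4.3}$$
Then minimizing $\bar f$ to accuracy $\eta$ is equivalent to solving a problem in $\mathcal F$ to accuracy $\varepsilon$, and each evaluation for that problem can be simulated by one query.

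**Proof:** Write $k=q^p$ and divide $Y$ into $k$ equal cubes. Fix a smooth function with values in $[0,1]$, maximum $1$, and support in the interior of $[0,1]^p$. Let $\chi_i$ be its rescaled copy on the $i$-th cube. With $A=\varepsilon/\eta$ and $s=\sqrt{m/(A\mu)}$, put
$$\phi(x,y)=A\Big[f_0(sx)+\sum_i\chi_i(y)\big(f_i(sx)-f_0(sx)\big)\Big].$$
For each $y$, the bracket is a convex combination of $f_0(sx)$ and one $f_i(sx)$. Hence one query simulates an evaluation, Assumption 2.1 holds, and $\psi(x)=A\bar f(sx)$. The supports of the $\chi_i$ are disjoint and $0\le f_i-f_0\le2$. Therefore the norm in (2.3) is at most $C_1Aq^\tau$ for a suitable $C_1$, and this is at most $K$ by (4.3). Finally, $\psi(0)-\psi^*\le2A\le K$. ■

The first family hides a vector in a maximum norm. Related guessing arguments appear in [Bra.1], and random shifts in a smoothed maximum are used in [Log.1].

**Lemma 4.2:** If $k=k(1/32)\ge1$ and the integer $T\ge1$ satisfies $1+2048kT^2\le\kappa$, then $\mathrm{Ran}(\varepsilon)\ge kT/72$.

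**Proof:** Let $n=kT$, $Q=16T$, $\rho=1/(4Q)$ and $\mu=1/(32n)$. Divide the coordinates into groups $G_1,\dots,G_k$ of size $T$. Draw $a$ uniformly from $\{1/Q,2/Q,\dots,1\}^n$, and put
$$F_0(x)=\|x\|_\infty-1,\qquad F_i(x)=\max\Big\{F_0(x),\ \max_{t\in G_i}|x_t-a_t|\Big\}.$$
These functions are $1$-Lipschitz, and $0\le F_i-F_0\le2$. We have $\bar f(0)\le1$, $\bar f(a)\le1/64$ and $\bar f(x)\ge\|x-a\|_\infty-\rho/2$. Thus Lemma 4.1 applies, and a successful output $\xi$ satisfies $\|\xi-a\|_\infty<1/16$.

We simulate a query $(x,i)$ by tests of the form "is $a_t=v$?". List the pairs $(t,v)$ with $t\in G_i$ in decreasing order of $|x_t-v|$, and test them until the first positive answer. This reveals $\sigma=\max_{t\in G_i}|x_t-a_t|$. Then test the remaining pairs with $|x_t-v|\ge\sigma-2\rho$. Since $2\rho<1/Q$, there are at most $2T$ of these. The terms of $F_i$ that have not been found can be deleted without changing $F_i$ within distance $\rho$ of $x$. By locality, the answer to the query is determined.

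Count a test only if it is new and $a_t$ has not yet received a positive answer. Given the past, such an $a_t$ is uniform on its untested values. A counted test is therefore positive with probability at least $1/Q$, and a query needs at most $Q+2T=18T$ counted tests in expectation.

Suppose that an algorithm makes at most $n/72$ queries. Then some fixed coordinate $t$ receives at most $T/4$ counted tests in expectation. It receives more than $2T$ with probability at most $1/8$. Fix the random seed and the other coordinates of $a$. Consider the run in which all tests of $t$ are answered negatively, stopped if it asks for a $(2T+1)$-th counted test of $t$. This run tests a set $V$ of at most $2T$ values and, unless it is stopped, has an output $\xi'$. If $a_t\notin V$, the actual run follows it. Success therefore requires more than $2T$ counted tests of $t$, or $a_t\in V$, or $|a_t-\xi'_t|<1/16$. Each of these events has probability at most $1/8$, and $3/8<1/2$. ■

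The second family is a chain. The ways of distributing its links among the functions are taken from [Woo.1] in the deterministic case and from [Car.1] in the randomized case. To keep the functions uniformly close, we place the chain in a tree.

Take a complete $b$-ary tree of depth $T$, where $b$ will be large. The vector $x$ has a coordinate $x_v$ for each vertex $v$ other than the root, and we set $x_{\rm root}=1$. Let $\sigma_v(x)$ be $x_v$ minus the sum of the coordinates of the children of $v$. Then $x_v$ is the sum of $\sigma_w(x)$ over the subtree rooted at $v$. Let $\omega_v(x)$ be the sum of $|\sigma_w(x)|$ over this subtree, and let $\omega=\omega_{\rm root}\ge1$. Given a path ${\rm root}=v_0,v_1,\dots,v_T$ and sets $A_i\subset\{1,\dots,T\}$, define
$$h_r(x)=\Big(x_{v_{r-1}}-x_{v_r}-\frac1{4T}\Big)_+,\qquad F_0=2\omega-2,\qquad F_i=\max\Big\{F_0,\sum_{r\in A_i}h_r\Big\}.\tag{4.4}$$
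Let $F_i^{<r}$ be obtained from $F_i$ by deleting the links $h_s$ with $s\ge r$. We say that a point $u$ *marks* a vertex $v$ if $\omega(u)\le2$ and $\omega_v(u)>1/(4T)$. A point marks at most $8T$ children of any vertex.

**Lemma 4.3:** (i) $0\le F_i-F_0\le1$, $\ \bar f\ge\frac\mu2\|\cdot\|^2$, $\ \bar f(0)\le1$, and $\min\bar f\le\mu T/2$.

(ii) If $\xi_{v_T}\le1/4$, then $\sum_{r=1}^Th_r(\xi)\ge1/2$.

(iii) Suppose that $r\notin A_i$ and that the proximal point $u$ of $F_i^{<r}$ at $x$ does not mark $v_r$. Then $F_i^{<r}$ and $F_i$ give the same answer to the query $(x,i)$.

**Proof:** Summing $\sigma_w$ over the difference of two subtrees gives
$$x_{v_{r-1}}-x_{v_r}\le\omega_{v_{r-1}}(x)-\omega_{v_r}(x).\tag{4.5}$$
Hence $\sum_rh_r\le\omega\le F_0+1$. Also $F_0\ge0$ and $F_0(0)=0$. At the indicator vector of the path, which has squared norm $T$, all the $F_i$ vanish. This proves (i). Part (ii) follows by telescoping.

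For (iii), locality shows that it suffices to prove $F_i(u)=F_i^{<r}(u)$. If $\omega(u)>2$, then $\sum_sh_s(u)\le\omega(u)\le F_0(u)$, and both values equal $F_0(u)$. Otherwise $\omega_{v_r}(u)\le1/(4T)$, and (4.5) gives $h_s(u)=0$ for all $s>r$. ■

**Lemma 4.4:** Let $T\ge1$ be an integer.

(i) If $k=k(1/16)\ge2$ and $1+64T^2\le\kappa$, then $\mathrm{Det}(\varepsilon)>T\lfloor k/2\rfloor$.

(ii) If $k=k(1/(8T))\ge16$ and $1+32T^3\le\kappa$, then $\mathrm{Ran}(\varepsilon)\ge kT/16$.

**Proof:** In (i) we take $\rho=\mu=1/(8T)$. In (ii) we take $\rho=1/(8T)$ and $\mu=1/(4T^2)$. Lemma 4.1 applies in both cases. An output $\xi$ with $\|\xi\|^2>2/\mu$ has $\bar f(\xi)>1$ and fails. We may therefore assume that $\|\xi\|^2\le2/\mu$, so that at most $32/\mu$ coordinates of $\xi$ exceed $1/4$.

(i) Divide $T\lfloor k/2\rfloor$ queries into $T$ equal rounds. In round $r$, answer according to the functions $F_i^{<r}$. At the end of the round, put $r$ into $A_i$ for exactly those $i$ that were not queried in it. Then choose a child $v_r$ of $v_{r-1}$ that is marked by none of the proximal points of the round. After the last round the output $\xi$ is determined, and we also require that $\xi_{v_T}\le1/4$. These choices are possible if $b>4kT+32/\mu$. By Lemma 4.3(iii), all the answers are correct for the final functions.

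Each link belongs to at least half of the sets $A_i$. By Lemma 4.3(ii), some $i$ has $\sum_{r\in A_i}h_r(\xi)\ge1/4$. This sum is $\sqrt T$-Lipschitz, since its subgradients have at most $T$ nonzero entries, all in $[-1,1]$. Thus $\bar f(\xi)\ge1/4-\rho T/2=3/16$. As $\min\bar f\le1/16$, the algorithm fails.

(ii) Draw the path uniformly. Independently draw $i_1,\dots,i_T$, independent and uniform in $\{1,\dots,k\}$, and let $A_i=\{r\mid i_r=i\}$. Each $h_r$ is $\sqrt2$-Lipschitz. If $\xi_{v_T}\le1/4$, Lemma 4.3(ii) therefore gives $\bar f(\xi)\ge1/(2T)-\rho=3/(8T)$. As $\min\bar f\le1/(8T)$, such an output fails.

Suppose that an algorithm makes fewer than $kT/16$ queries. Run it against an auxiliary oracle with a counter $r$, initially $1$. On a query $(x,i)$, this oracle increases $r$ for as long as $r\le T$ and $i_r=i$. It then answers according to $F_i^{<r}$.

Call $r$ *quick* if the counter leaves $r$ after fewer than $k/8$ answers have been given at that value. In that case $i_r$ is among the first $\lceil k/8\rceil$ indices that would be compared with it if all these comparisons failed. That list is independent of $i_r$, so $r$ is quick with probability at most $1/8+1/k\le3/16$. The counter can reach $T+1$ only if more than $T/2$ values are quick. By Markov's inequality, this has probability at most $3/8$.

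While the counter is at most $r$, the run depends on the path only through $v_1,\dots,v_{r-1}$. Hence, for each query, the probability that it is answered at some counter value $r\le T$ and that its proximal point marks $v_r$ is at most $8T/b$. Likewise, the probability that the final counter is at most $T$ and that $\xi_{v_T}>1/4$ is at most $32/(\mu b)$. For large $b$, these probabilities total less than $1/8$. Outside all the events listed, Lemma 4.3(iii) shows that the auxiliary run is the true run, and its output fails. The success probability is thus less than $1/2$. ■

**Theorem 4.1:** There is a constant $c_1=c_1(p,\tau)>0$ such that the following statements hold whenever $\kappa\ge1/c_1$ and $\varepsilon\le c_1K$.

(i) $\mathrm{Ran}(\varepsilon)\ge c_1(N+\sqrt{N\kappa})$. If $p\ge\tau$, Algorithm 2.1 attains this bound up to logarithmic factors.

(ii) $\mathrm{Det}(\varepsilon)\ge c_1N\sqrt\kappa$. This bound is attained up to a constant factor.

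(iii) If $p<\tau$, then $\mathrm{Ran}(\varepsilon)\ge c_1N\min\{\kappa^{1/3},K/\varepsilon\}^{1-p/\tau}$.

**Proof:** All implied constants depend only on $p$ and $\tau$. By (4.3), $k(\eta)$ is of order $\eta^dN$ whenever it is positive. There is a $c_2>0$ such that Lemma 4.4(ii) applies to every integer $T$ with $1\le T\le c_2\min\{\kappa^{1/3},K/\varepsilon\}$. It gives a lower bound of order $NT^{1-d}$. For small $c_1$ this range is nonempty, and its largest member yields (iii). The choice $T=1$ yields a bound of order $N$ for every $d$.

Let $k=k(1/32)$. If $\kappa<1+2048k$, then $\sqrt{N\kappa}=O(N)$, and the lower bound in (i) follows. Otherwise Lemma 4.2, with the largest admissible $T$, supplies a bound of order $\sqrt{N\kappa}$. Lemma 4.4(i), with the largest admissible $T$, gives the lower bound in (ii).

By Remark 2.1, the results of Section 2 apply to $\mathcal F$ with $x_0=0$ and with $pK$ in place of $K$. The upper bound in (i) follows from Theorem 2.1(iii), with accuracy $\varepsilon/2$, and Markov's inequality. The upper bound in (ii) is Proposition 2.1. ■

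For $p<\tau$ and $\kappa=N$, part (iii) gives a lower bound of order $N^{1+(1-p/\tau)/3}$, whereas (1.1) would give $\tilde O(N)$. Hence the bound (1.1) holds on $\mathcal F$ if and only if $p\ge\tau$. We note that the tree examples have a dimension exponential in $T$. They restrict guarantees that are independent of $n$, and they do not exclude faster methods in low dimension.

## 5. CONCLUSIONS

For smooth, strongly convex semi-infinite minimax problems with Hölder dependence of order $\tau\le\min\{p,2\}$ on the index, we have determined the dimension-independent evaluation complexity. It is $N+\sqrt{N\kappa}$, up to logarithms, for randomized algorithms, and $N\sqrt\kappa$ for deterministic ones. A scheme which preserves the rate of Nesterov's method is therefore optimal among deterministic schemes, while a randomized scheme that keeps the coarse grids in use can do substantially better.

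For $p=1$ and $1<\tau\le2$, we have shown that (1.1) fails, but we have not determined the randomized complexity. We have also left open whether Algorithm 2.1 can be implemented with little arithmetic per evaluation or without knowledge of $m$, $M$ and $K$. The optimal control problems of [Pol.1] are not treated here.
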